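# A short proof of the one-step Newton property of the proximal point algorithm for monotone second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of a theorem of Wu and Chen on the proximal point algorithm for monotone second-order cone complementarity problems. The theorem says that one Newton step on the Fischer-Burmeister equation eventually meets a slightly relaxed form of the accuracy criterion for the subproblems. We assume that the problem is solvable, that the natural residual provides a local error bound, that the Jacobian is locally Lipschitz continuous, and that the limit of the iterates is nondegenerate. These hypotheses follow from the original ones. Strict feasibility, second derivatives and the additional matrix condition of Wu and Chen are not needed. The argument rests on one elementary inequality for the Fischer-Burmeister function. This inequality and the required convergence properties of the algorithm are proved in full.

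**Keywords** Complementarity problem · Second-order cone · Proximal point algorithm · Fischer-Burmeister function · Newton step

## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}\subset\Re^n$ be a product of second-order cones (SOC)
$$\mathcal K^l:=\{(x_0,\bar x)\in\Re\times\Re^{l-1}\mid \|\bar x\|\le x_0\}.$$
Given $F:\Re^n\to\Re^n$, the second-order cone complementarity problem (SOCCP) asks for a point $x$ with
$$\mathrm{SOCCP}(F):\quad x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0. \tag{1.1}$$
The case $n_1=\cdots=n_q=1$ is the nonlinear complementarity problem (NCP). In all that follows, $F$ is monotone and continuously differentiable.

The proximal point algorithm (PPA) of Martinet [10] and Rockafellar [12] moves from $x^k$ to an approximate solution of $\mathrm{SOCCP}(F^k)$, where
$$F^k(x):=F(x)+c_k(x-x^k),\qquad c_k>0. \tag{1.2}$$
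As $F^k$ is continuous and strongly monotone, this subproblem has exactly one solution [5, Theorem 2.3.3], denoted by $P_k(x^k)$. Fast convergence of PPA is useful only if the subproblems remain cheap as $c_k\to0$. Yamashita and Fukushima [17] established this for the NCP with a nondegenerate limit, using the generalized Newton method of [4]; see also [2]. Wu and Chen [16] treated the SOCCP. Their main result [16, Theorem 4.3] gives conditions under which one Newton step eventually satisfies their accuracy criterion, with the exponent $4$ in that criterion lowered to $4(1-r)$ for any $r\in(0,1)$.

The proof in [16], the only one we know, estimates the distance from the Newton point to $P_k(x^k)$ through five lemmas. It obtains nonsingularity of the Jacobian from a partition of the blocks, Schur complements and the Cartesian $P$-property. It bounds the inverse by a separate case analysis under an additional matrix condition [16, Assumption 4.4]. It also draws on the error bound and level set results of [3] and on the convergence theorems of [9, 12].

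We simplify the proof in two ways. First, a single inequality, (2.5) below, compares the two standard residuals, bounds the proximal step and bounds the inverse Jacobian. Second, we estimate the residual at the Newton point directly by the length of the Newton step, so the distance to $P_k(x^k)$ is never needed. The outcome, Theorem 4.1, has the conclusion of [16, Theorem 4.3]. It assumes solvability, a local error bound, a locally Lipschitz Jacobian and a nondegenerate limit, all of which follow from the hypotheses in [16].

Several ingredients come from earlier work. Inequality (2.3) is due to Fukushima, Luo and Tseng [6, Proposition 3.4], and Lemma 2.1 is a direct consequence of it. Lipschitz continuity of the Fischer-Burmeister function is known [7, 14], and a sign condition on its partial derivatives related to (2.5) appears in [11, Lemma 4.1]. Lemma 2.2(b) is a weak form of the growth comparison of Tseng [15] and of Bi, Pan and Chen [1]. Section 3 adapts arguments of Rockafellar [12], Luque [9] and Chen [3]. Solodov and Svaiter [13] measure the residual of a Newton step for a proximal subproblem against the step length. Bounding a regularized step by the distance to the solution set is familiar from [18], and [8] is a recent study of Newton-type methods under error bounds. None of these results is assumed below.

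We write $\|\cdot\|$ for the Euclidean norm, $\mathcal JG$ for the Jacobian of a mapping $G$, $\Pi_{\mathcal K}$ for the projection onto $\mathcal K$, and $\bar X$ for the solution set of (1.1). The symbols $\mathrm O$ and $\mathrm o$ refer to $k\to\infty$.

Section 2 proves the basic inequality. Section 3 states the algorithm and proves its convergence properties. Section 4 contains the main theorem, and Sect. 5 concludes.

## 2 Preliminaries

We first recall the elementary algebra of the cone, and then derive the facts about complementarity functions that we need.

### 2.1 Jordan algebra associated with SOC

The Jordan product of $a=(a_0,\bar a)$ and $b=(b_0,\bar b)$ in $\Re\times\Re^{l-1}$ is
$$a\circ b:=(\langle a,b\rangle,\ a_0\bar b+b_0\bar a).$$
Its identity is $e=(1,0)$, and $a^2:=a\circ a$. The following facts are standard [6]. The linear map $h\mapsto a\circ h$ is symmetric, and it is invertible if $a\in\operatorname{int}\mathcal K^l$. Every square lies in $\mathcal K^l$, and squares of interior points are interior. Each $w\in\mathcal K^l$ has a unique square root in $\mathcal K^l$, which for $w\neq0$ is
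$$w^{1/2}=\Big(t,\frac{\bar w}{2t}\Big),\qquad\text{where } t>0,\quad 2t^2=w_0+\sqrt{w_0^2-\|\bar w\|^2}. \tag{2.1}$$
Thus the square root is continuous on $\mathcal K^l$ and is a $C^\infty$ map of $\operatorname{int}\mathcal K^l$ into itself. On $\Re^n$, products, square roots and $e$ are understood block by block.

**Lemma 2.1** *The map $(a,b)\mapsto(a^2+b^2)^{1/2}$ from $\Re^{2n}$ to $\Re^n$ is Lipschitz continuous with constant $1$.*

*Proof* It is enough to treat one block. By continuity, it is also enough to treat the smooth map $z=w^{1/2}$, where $w=a^2+b^2+\varepsilon e$ and $\varepsilon>0$.

Put $\sigma=a_0^2+b_0^2$ and $\tau=\|\bar a\|^2+\|\bar b\|^2$. Then $w_0\ge\sigma+\tau$, and $\bar w=2(a_0\bar a+b_0\bar b)$ satisfies $\|\bar w\|^2\le4\sigma\tau$. So (2.1) gives $2z_0^2\ge\sigma+\tau+|\sigma-\tau|\ge2\sigma$, and hence
$$\bar z=\frac{a_0}{z_0}\,\bar a+\frac{b_0}{z_0}\,\bar b\qquad\text{with}\qquad \Big(\frac{a_0}{z_0}\Big)^2+\Big(\frac{b_0}{z_0}\Big)^2\le1. \tag{2.2}$$
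Fix $h\in\Re^l$. Expanding the products shows that, for every $\xi\in\Re^l$,
$$\|\xi\circ h\|^2=\langle \xi^2,h^2\rangle-\nu(\bar \xi)^2,\qquad \nu(\bar \xi):=\big(\|\bar \xi\|^2\|\bar h\|^2-\langle\bar \xi,\bar h\rangle^2\big)^{1/2}.$$
Since $\nu$ is a seminorm, (2.2) and the Cauchy-Schwarz inequality give $\nu(\bar z)^2\le\nu(\bar a)^2+\nu(\bar b)^2$. Also $\langle z^2,h^2\rangle=\langle a^2+b^2,h^2\rangle+\varepsilon\|h\|^2$. Therefore
$$\|a\circ h\|^2+\|b\circ h\|^2\le\|z\circ h\|^2. \tag{2.3}$$

The derivative $\dot z$ of $z$ in a direction $(u,v)$ satisfies $z\circ\dot z=a\circ u+b\circ v$. Choose $h$ with $z\circ h=\dot z$. By (2.3),
$$\|\dot z\|^2=\langle z\circ\dot z,h\rangle=\langle u,a\circ h\rangle+\langle v,b\circ h\rangle\le\|(u,v)\|\,\|\dot z\|.$$
Thus the Jacobian of $z$ has norm at most $1$ everywhere. □

### 2.2 Complementarity functions associated with SOC

The Fischer-Burmeister (FB) function and the natural residual are
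$$\phi_{\rm FB}(a,b):=(a^2+b^2)^{1/2}-a-b,\qquad \phi_{\rm NR}(a,b):=a-\Pi_{\mathcal K}(a-b).$$
Call $(a,b)$ *complementary* if $a,b\in\mathcal K$ and $\langle a,b\rangle=0$. In each block of such a pair the inner product vanishes, and $\|a_0\bar b+b_0\bar a\|^2\le2a_0b_0\langle a,b\rangle=0$. A complementary pair therefore satisfies $a\circ b=0$, $a^2+b^2=(a+b)^2$ and $\phi_{\rm FB}(a,b)=0$.

For arbitrary $a,b$ and $p=\phi_{\rm NR}(a,b)$, Moreau's decomposition for the self-dual cone $\mathcal K$ says that
$$(a-p,\ b-p)=\big(\Pi_{\mathcal K}(a-b),\ \Pi_{\mathcal K}(b-a)\big)\quad\text{is complementary.} \tag{2.4}$$

**Lemma 2.2** *The function $\phi_{\rm FB}$ is Lipschitz continuous, and the following hold for all $a,b,a',b'\in\Re^n$.*

(a) *With $u=a-a'$ and $v=b-b'$,*
$$\langle u,v\rangle\le\|\phi_{\rm FB}(a,b)-\phi_{\rm FB}(a',b')\|\,\|u+v\|. \tag{2.5}$$

(b) $\|\phi_{\rm NR}(a,b)\|\le2\|\phi_{\rm FB}(a,b)\|$.

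(c) $2\,a\circ b=-\phi_{\rm FB}(a,b)\circ\big(\phi_{\rm FB}(a,b)+2a+2b\big)$.

*Proof* Lipschitz continuity is immediate from Lemma 2.1. With $g=\phi_{\rm FB}(a,b)-\phi_{\rm FB}(a',b')$, that lemma reads $\|g+u+v\|^2\le\|u\|^2+\|v\|^2$. Expanding gives $\langle u,v\rangle\le-\langle g,u+v\rangle$, which proves (a).

For (b), let $(a',b')$ be the pair in (2.4). Then $u=v=p$, and (2.5) becomes $\|p\|^2\le2\|\phi_{\rm FB}(a,b)\|\,\|p\|$.

For (c), expand the identity $(\phi_{\rm FB}(a,b)+a+b)^2=a^2+b^2$. □

## 3 The proximal point algorithm for SOCCP

We use the residuals and the merit function of [16], the last of which comes from [3]:
$$\Phi_{\rm NR}(x):=\phi_{\rm NR}(x,F(x)),\qquad \Phi^k_{\rm FB}(x):=\phi_{\rm FB}(x,F^k(x)),$$
$$f^k(x):=\tfrac12\|\Pi_{\mathcal K}(x\circ F^k(x))\|^2+\tfrac12\|\Phi^k_{\rm FB}(x)\|^2.$$
We also abbreviate
$$M_k:=\max\{\sqrt2,\ \|F^k(P_k(x^k))\|,\ \|P_k(x^k)\|\}.$$

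**Algorithm 3.1** (Wu and Chen [16])

Step 0. Fix $\alpha,c_0\in(0,1)$ and $x^0\in\Re^n$, and let $k=0$.

Step 1. Stop if $x^k\in\bar X$.

Step 2. Find $x^{k+1}$ with
$$f^k(x^{k+1})\le\frac{c_k^6\min\{1,\|x^{k+1}-x^k\|^4\}}{18M_k^2}. \tag{3.1}$$

Step 3. Let $c_{k+1}=\alpha c_k$, increase $k$ by one, and return to Step 1.

Our statements are asymptotic, so we suppose that the algorithm does not stop. Put $s_k:=\|x^{k+1}-x^k\|$. We shall use (3.1) only through its consequence
$$2f^k(x^{k+1})\le c_k^6\min\{1,s_k^2\}. \tag{3.2}$$

Two estimates serve both theorems of this section. For $x\in\Re^n$ and $y\in\bar X$, monotonicity and (2.5) give
$$c_k\langle x-y,x-x^k\rangle\ \le\ \langle x-y,F^k(x)-F(y)\rangle\ \le\ \|\Phi^k_{\rm FB}(x)\|\,\|x-y+F^k(x)-F(y)\|. \tag{3.3}$$
Nonexpansiveness of $\Pi_{\mathcal K}$, Lemma 2.2(b) and (3.2) give
$$\|\Phi_{\rm NR}(x^{k+1})\|\le2\|\Phi^k_{\rm FB}(x^{k+1})\|+c_ks_k\le3c_ks_k. \tag{3.4}$$

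**Theorem 3.1** *If $\bar X\ne\emptyset$, then $\{x^k\}$ converges to some $x^*\in\bar X$.*

*Proof* Fix $y\in\bar X$, and let $a=x^{k+1}$, $b=F^k(x^{k+1})$ and $p=\phi_{\rm NR}(a,b)$. By (3.2) and Lemma 2.2(b), $\|p\|\le2c_k^3$. Since $e\in\mathcal K$, (3.2) also gives
$$\langle a,b\rangle=\langle e,a\circ b\rangle\le\langle e,\Pi_{\mathcal K}(a\circ b)\rangle\le\sqrt q\,c_k^3.$$
By (2.4), $\langle a-p,F(y)\rangle\ge0$ and $\langle b-p,y\rangle\ge0$. Hence
$$\langle a-y,b-F(y)\rangle\le\langle a,b\rangle-\langle p,y+F(y)\rangle\le\kappa c_k^3,\qquad \kappa:=\sqrt q+2\|y+F(y)\|.$$
The first inequality in (3.3) now yields
$$\|x^{k+1}-y\|^2-\|x^k-y\|^2\le2\langle x^{k+1}-y,x^{k+1}-x^k\rangle\le2\kappa c_k^2.$$
As $\sum c_k^2<\infty$, the sequence $\{\|x^k-y\|\}$ converges for every $y\in\bar X$. In particular $\{x^k\}$ is bounded and has an accumulation point $x^*$. By (3.4), $\Phi_{\rm NR}(x^*)=0$, so $x^*\in\bar X$ by (2.4). Taking $y=x^*$ shows that $x^k\to x^*$. □

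The rate of convergence comes from the same local error bound as in [16].

**Assumption 3.1** There are $\bar C,\bar\delta>0$ such that $\operatorname{dist}(x,\bar X)\le\bar C\|\Phi_{\rm NR}(x)\|$ whenever $\|\Phi_{\rm NR}(x)\|\le\bar\delta$.

**Theorem 3.2** *Suppose that $\bar X\neq\emptyset$ and Assumption 3.1 holds. Then $\delta_k:=\operatorname{dist}(x^k,\bar X)$ satisfies $\delta_{k+1}=\mathrm O(c_k\delta_k)$. Consequently, $\delta_k=\mathrm o(c_k^m)$ for every $m>0$.*

*Proof* Let $y^k$ be a point of the closed set $\bar X$ nearest to $x^k$, so that $y^k\to x^*$. Apply (3.3) with $x=x^{k+1}$ and $y=y^k$. By (3.2) and the Lipschitz continuity of $F$ near $x^*$, there is a constant $C$ such that, for large $k$,
$$c_ks_k(s_k-\delta_k)\le Cc_k^3s_k(s_k+\delta_k).$$
Once $Cc_k^2\le\frac13$, this forces $s_k\le2\delta_k$. Assumption 3.1 and (3.4) then give $\delta_{k+1}\le6\bar Cc_k\delta_k$ for large $k$. Finally, the ratio of consecutive terms of $\{\delta_k/c_k^m\}$ is eventually at most $6\bar C\alpha^{-m}c_k$, which tends to $0$. □

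## 4 Generalized Newton method

One full step of the generalized Newton method [4] for the equation $\Phi^k_{\rm FB}(x)=0$, started at $x^k$, produces
$$x_N^k:=x^k-V_k^{-1}\Phi^k_{\rm FB}(x^k),\qquad V_k\in\partial_B\Phi^k_{\rm FB}(x^k). \tag{4.1}$$
Here $\partial_BG(x)$ is the set of limits of $\mathcal JG$ along points of differentiability tending to $x$. It equals $\{\mathcal JG(x)\}$ if $G$ is continuously differentiable near $x$. The main theorem needs two further assumptions.

**Assumption 4.1** $\mathcal JF$ is locally Lipschitz continuous.

**Assumption 4.2** The limit $x^*$ of $\{x^k\}$ is nondegenerate: $x^*+F(x^*)\in\operatorname{int}\mathcal K$.

**Theorem 4.1** *Suppose that $\bar X\ne\emptyset$ and Assumptions 3.1, 4.1 and 4.2 hold, and let $r\in(0,1)$. Then, for all sufficiently large $k$, the matrix $V_k$ is unique and nonsingular, and*
$$f^k(x_N^k)\le\frac{c_k^6\min\{1,\|x_N^k-x^k\|^{4(1-r)}\}}{18\max\{\sqrt2,\|F^k(P_k(x^k))\|,\|P_k(x^k)\|\}^2}. \tag{4.2}$$

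*Proof* Throughout, $k$ is large.

*Smoothness.* The pair $(x^*,F(x^*))$ is complementary, so
$$(x^*)^2+F(x^*)^2=(x^*+F(x^*))^2\in\operatorname{int}\mathcal K.$$
Hence $\phi_{\rm FB}$ is $C^\infty$ on a neighborhood of some closed ball $U$ centered at $(x^*,F(x^*))$. Since $F^k\to F$ uniformly on bounded sets, there is a fixed ball $B$ centered at $x^*$ such that $(x,F^k(x))\in U$ for all $x\in B$. As $\mathcal JF^k=\mathcal JF+c_kI$, Assumption 4.1 and the chain rule show that $\mathcal J\Phi^k_{\rm FB}$ is Lipschitz continuous on $B$, with a constant independent of $k$. In particular, $V_k=\mathcal J\Phi^k_{\rm FB}(x^k)$.

*Length of the step.* Let $L$ be a Lipschitz constant of $F$ on $B$. For $x\in B$, monotonicity and (2.5) give
$$c_k\|x-x^k\|^2\le\langle x-x^k,F^k(x)-F^k(x^k)\rangle\le(2+L)\,\|\Phi^k_{\rm FB}(x)-\Phi^k_{\rm FB}(x^k)\|\,\|x-x^k\|.$$
Putting $x=x^k+tu$, dividing by $t^2$ and letting $t\downarrow0$, we obtain
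$$c_k\|u\|\le(2+L)\|V_ku\|\qquad\text{for all }u\in\Re^n. \tag{4.3}$$
Thus $V_k$ is nonsingular. The function $x\mapsto\phi_{\rm FB}(x,F(x))$ is Lipschitz continuous on $B$, vanishes on $\bar X$, and agrees with $\Phi^k_{\rm FB}$ at $x^k$. Hence $\|\Phi^k_{\rm FB}(x^k)\|=\mathrm O(\delta_k)$. By (4.3) and Theorem 3.2, the step $d^k:=x_N^k-x^k$ satisfies
$$\|d^k\|=\mathrm O(\delta_k/c_k)=\mathrm o(c_k^m)\qquad\text{for every }m>0. \tag{4.4}$$
In particular, $x_N^k\in B$ and $\|d^k\|\le1$.

*Residual after the step.* Since $\Phi^k_{\rm FB}(x^k)+V_kd^k=0$, Taylor's formula gives $\|\Phi^k_{\rm FB}(x_N^k)\|=\mathrm O(\|d^k\|^2)$. By Lemma 2.2(c) and the boundedness of $U$, also $\|x_N^k\circ F^k(x_N^k)\|=\mathrm O(\|d^k\|^2)$. Projection onto $\mathcal K$ does not increase norms, so (4.4) with $m=3/(2r)$ yields
$$f^k(x_N^k)=\mathrm O(\|d^k\|^4)=\mathrm o(c_k^6)\,\|d^k\|^{4(1-r)}. \tag{4.5}$$

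*The denominator.* For $x=P_k(x^k)$ and $y=x^*$, the right side of (3.3) is zero. So $\langle P_k(x^k)-x^*,P_k(x^k)-x^k\rangle\le0$, which implies $\|P_k(x^k)-x^*\|\le\|x^k-x^*\|$. Hence $\{M_k\}$ is bounded, and (4.2) follows from (4.5) and $\|d^k\|\le1$. □

Theorem 4.1 contains [16, Theorem 4.3], whose conclusion is (4.2). That theorem assumes Assumptions 3.1 and 4.2, twice continuous differentiability of $F$, strict feasibility, and [16, Assumption 4.4]. Twice continuous differentiability implies Assumption 4.1. The condition $\bar X\neq\emptyset$ is no additional restriction: Assumption 4.2 refers to the limit of the iterates, and by (3.4) such a limit is a solution. The last two hypotheses were not used.

Because the proofs use only (3.2), for $r\le\frac12$ they also allow the Newton point to be taken as the next iterate.

**Corollary 4.1** *Let $0<r\le\frac12$. In Algorithm 3.1, replace the exponent $4$ in (3.1) by $4(1-r)$, and take $x^{k+1}=x_N^k$ whenever this point is defined and passes the new test. Suppose that the modified algorithm does not stop. If $\bar X\ne\emptyset$, its iterates converge to a solution. If Assumptions 3.1, 4.1 and 4.2 also hold, then $x^{k+1}=x_N^k$ for all large $k$, and $\operatorname{dist}(x^k,\bar X)\to0$ superlinearly.*

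*Proof* Since $4(1-r)\ge2$, the new test still implies (3.2). Theorems 3.1, 3.2 and 4.1 therefore apply, and (4.2) says that $x_N^k$ eventually passes the test. □

## 5 Conclusions

Under a local error bound, the distance from the iterates to the solution set decays faster than every power of $c_k$. By (2.5), inverting the Jacobian costs only one factor $c_k^{-1}$, so the Newton step also decays faster than every power of $c_k$. When the limit is nondegenerate and $\mathcal JF$ is locally Lipschitz continuous, the merit function after the step is at most of fourth order in the step length. Giving up any positive part of that exponent then absorbs the factor $c_k^6$ in the criterion. This proves the theorem of Wu and Chen without strict feasibility and without their matrix condition.
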